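# Approximating the Permanent by Doubling Empty Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the permanent of an $n\times n$ non-negative matrix can be approximated within a factor $1\pm\epsilon$ in time $O(n^6\log^4(n)\,\epsilon^{-2})$. This implies the $O(n^7\log^4 n+n^6\log^5(n)\,\epsilon^{-2})$ bound of Bezáková, Štefankovič, Vazirani and Vigoda. Our algorithm lets every row choose a column, with a penalty for collisions. It rescales the matrix by a single rule: if a sample leaves a column empty, double that column. One spectral gap estimate shows both that samples can be generated quickly and that the rule soon makes permutations likely. The proof builds on ideas of Chen, Guo, Vigoda and Yang, and of Chen and Liu. It needs no canonical paths or flows, no hole weights, and no accelerated cooling schedule.

## 1 Introduction

Annealing algorithms for counting replace a hard constraint by a penalty and then restore the constraint gradually. In the permanent
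$$\operatorname{per}(A)=\sum_{\sigma\in S_n}\prod_{u=1}^n a_{u,\sigma(u)},$$
the constraint is that no two rows choose the same column. Suppose we sum over all maps $\sigma:[n]\to[n]$ instead, and charge a factor $\lambda$ for each collision. We obtain a polynomial $Z(\lambda)$ such that $Z(1)$ is the product of the row sums and $Z(0)$ is the permanent. For $1=\lambda_0\ge\dots\ge\lambda_\ell>0$,
$$Z(0)=Z(1)\cdot\frac{Z(\lambda_1)}{Z(\lambda_0)}\cdots\frac{Z(\lambda_\ell)}{Z(\lambda_{\ell-1})}\cdot\frac{Z(0)}{Z(\lambda_\ell)}.\tag{1}$$

Sampling turns out to be easy as long as $1/\lambda$ is polynomial in $n$. The obstacle is the last ratio, which is the probability that a sample is a permutation. It can be exponentially small: the triangular matrix of ones supports one permutation but exponentially many maps with a single collision. We overcome this by repeatedly drawing a sample and doubling a column that the sample leaves empty. Each doubling multiplies the permanent by exactly two, and $O(n^2\log n)$ rounds suffice to raise the last ratio to $1/2$.

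The first fully polynomial randomized approximation scheme for the permanent is due to Jerrum, Sinclair and Vigoda [6]. Bezáková, Štefankovič, Vazirani and Vigoda [1] achieved time $O(n^7\log^4 n+n^6\log^5(n)\,\epsilon^{-2})$ for 0/1 matrices and extended their algorithm to non-negative matrices. The dependence on $n$ was recently reduced to $\widetilde O(n^6)$ by Chen, Vigoda and Yang [5], and to $\widetilde O(n^3)$ by Chen, Guo, Vigoda and Yang [3]. All four algorithms learn weights for the holes of near-perfect matchings and keep them accurate along a cooling schedule. All four analyses route flows along alternating paths.

Approximation schemes for the permanent also follow from recent work on two more general problems: perfect matchings in arbitrary graphs [9, 10] and common bases of two matroids [4, 11]. These works do not aim at the running time of [1]. For example, the bound stated by Chen and Liu [4] is $\widetilde O(m^{13}\epsilon^{-2})$ for a ground set of size $m$.

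Our aim is a simple proof of the main theorem of [1]. We obtain it in the following stronger form.

**Theorem 1.** *There is a randomized algorithm which, given an $n\times n$ non-negative matrix $A$ and $0<\epsilon\le1$, approximates $\operatorname{per}(A)$ within a factor $1\pm\epsilon$ with probability at least $3/4$, in time $O(n^6\log^4(n)\,\epsilon^{-2})$.*

As usual for this problem, arithmetic operations, comparisons and draws of a uniform random number have unit cost. Theorem 1 gives the bound of [1] for every $\epsilon>0$, since values above $1$ can be replaced by $1$.

Two of our main ideas come from earlier work.

* The Markov chain on maps and its spectral gap (Theorem 2) are essentially those of [3, Lemma 43 and Corollary 47]. There the chain is a sampling subroutine, used once hole weights have been learned by a second chain. The proof uses the Bochner method, which Boudou, Caputo, Dai Pra and Posta [2] developed for particle systems.
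* The overall plan is that of Chen and Liu [4]. They soften the constraint, learn external fields by stochastic gradient descent, and bound the probability of the hard constraint using a Poincaré inequality that holds for all fields.

Our contribution is the doubling rule and its analysis (Lemmas 4 and 5). The rule can be viewed as a one-sided coordinate descent with a fixed step. It uses one sample per round, estimates nothing, and has no accuracy invariant to maintain. Its analysis is one inequality for a polynomial in one variable, followed by a potential argument in the style of Linial, Samorodnitsky and Wigderson [8]. We prove everything, including Theorem 2, from elementary linear algebra and probability. The only algorithm we quote is the Hungarian method, for preprocessing.

Section 2 describes the chain and the doubling rule. Section 3 bounds the spectral gap, and Sections 4 and 5 analyze the rule. Section 6 completes the proof for 0/1 matrices, and Section 7 treats non-negative matrices.

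## 2 Permanent Algorithm

### 2.1 Preliminaries

Let $n\ge2$. Until Section 7 we assume that
$$0\le a_{uv}\le1\ \text{ for all }u,v,\qquad\text{and}\qquad\operatorname{per}(A)\ge1.\tag{2}$$
This covers every 0/1 matrix with non-zero permanent.

Let $B$ be any non-negative $n\times n$ matrix with positive permanent. For a map $\sigma$ from rows to columns, put $B(\sigma)=\prod_u b_{u,\sigma(u)}$. Our state space is the product set $\Omega=\{\sigma:B(\sigma)>0\}$, and $\mathcal P$ is the set of permutations in $\Omega$. Let $\nu_u$ be the distribution on columns proportional to row $u$ of $B$, and let $\nu=\nu_1\times\dots\times\nu_n$.

Write $d_v(\sigma)=|\sigma^{-1}(v)|$, and call column $v$ *empty* if $d_v(\sigma)=0$. Given a set $S$ of *penalized* columns, the number of *collisions* is
$$c(\sigma)=\sum_{v\in S}\max\{d_v(\sigma)-1,\,0\}\le n.$$
For an activity $0<\lambda\le1$, define
$$Z_B(\lambda)=\sum_{\sigma\in\Omega}B(\sigma)\lambda^{c(\sigma)},\qquad\pi_{B,\lambda}(\sigma)=\frac{B(\sigma)\lambda^{c(\sigma)}}{Z_B(\lambda)}.$$
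We drop subscripts when they are clear. Note that $Z_B(1)$ is the product of the row sums of $B$.

Unless stated otherwise, all columns are penalized. In that case $Z_B(0)=\operatorname{per}(B)$, with the convention $0^0=1$, and
$$\pi_{B,\lambda}(\mathcal P)=\operatorname{per}(B)/Z_B(\lambda).$$
We allow other sets $S$ because the analysis in Section 4 exempts one column from the penalty.

### 2.2 Markov Chain Definition

Call row $u$ *crowded* in $\sigma$ if the column $\sigma(u)$ is penalized and is also chosen by another row. Set $r_u(\sigma)=1$ if $u$ is crowded, and $r_u(\sigma)=\lambda$ otherwise. A step of the chain from $\sigma$ is as follows.

1. Choose a row $u$ uniformly at random.
2. With probability $r_u(\sigma)$, replace $\sigma(u)$ by a fresh sample from $\nu_u$. Otherwise do nothing.

Let $P$ be the transition matrix. The following bound does not depend on the entries of $B$, so we may rescale columns freely.

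**Theorem 2.** *For all $B$, $S$ and $0<\lambda\le1$, the chain is reversible with respect to $\pi$. The eigenvalue $1$ of $P$ is simple, and all other eigenvalues lie in $[0,1-\lambda/n]$.*

The proof is in Section 3. We use the theorem through two standard consequences.

**Corollary 3.**

1. *If $X\sim\pi$ and $X'$ is the next state of the chain, then every $f:\Omega\to\mathbb R$ satisfies*
$$\frac\lambda n\,\mathbf{Var}_\pi(f)\le\frac12\,\mathbf E\big[(f(X')-f(X))^2\big].$$
2. *Started from $\nu$, the chain is within variation distance $\lambda^{-n}e^{-\lambda t/n}$ of $\pi$ after $t$ steps.*

*Proof.* The right-hand side in part 1 equals $\langle f,(I-P)f\rangle_\pi$, so the claim follows by expanding $f$ in eigenfunctions.

For part 2, the initial density $h=\nu/\pi=\lambda^{-c}Z(\lambda)/Z(1)$ is at most $\lambda^{-n}$. By reversibility, the density after $t$ steps is $P^th$. With norms in $L^2(\pi)$, the variation distance is at most $\|P^t(h-1)\|\le(1-\lambda/n)^t\|h\|$. $\square$

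### 2.3 Rescaling the Columns

Fix
$$\lambda_*=\frac1{100n^2},\qquad T=\lceil200\,n^2\ln n\rceil.$$
For now we assume that exact samples are available. Section 6 accounts for the sampling error.

**Algorithm for rescaling the columns:**

> Set $B=A$, and choose $J$ uniformly from $\{0,\dots,T-1\}$.
>
> Repeat $J$ times:
> * Draw $\sigma$ from $\pi_{B,\lambda_*}$.
> * If $\sigma$ has an empty column, multiply the first such column of $B$ by $2$.
>
> Output $B$ and the number $m$ of doublings performed.

The output satisfies $\operatorname{per}(B)=2^m\operatorname{per}(A)$. In Section 5 we prove that it also makes permutations likely.

**Lemma 4.** *With probability at least $0.92$, the output satisfies $\pi_{B,\lambda_*}(\mathcal P)\ge1/2$.*

## 3 Bounding the Spectral Gap: Proof of Theorem 2

Let $E_u$ be the operator that averages a function over the coordinate $\sigma(u)$ according to $\nu_u$, and let $D_u=I-E_u$. These operators commute, and
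$$L:=n(I-P)=\sum_u r_uD_u.$$
We will expand $(Lf)^2$ and compare it with $fLf$. The cross terms have non-negative expectation, up to a correction for pairs of rows that have a column to themselves. Such pairs are disjoint, so the diagonal terms can absorb the correction. All expectations below are under $\pi$.

**Deleting rows.** For a set $U$ of rows, let $c_{-U}(\sigma)$ be the number of collisions that remain when the rows in $U$ are deleted. Put
$$r_U=\lambda^{|U|+c_{-U}-c}.$$
The measure $r_U\pi$ is proportional to $\nu\lambda^{c_{-U}}$, and $c_{-U}$ does not depend on the coordinates in $U$. So for $u\in U$, the operator $E_u$ is the conditional expectation under this measure given all coordinates except $\sigma(u)$. Hence
$$\text{the }D_u\text{ with }u\in U\text{ are commuting orthogonal projections in }L^2(r_U\pi).\tag{3}$$

**One row.** Deleting $u$ removes one collision if $u$ is crowded, and none otherwise. Thus $r_{\{u\}}=r_u$, and (3) gives
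$$\mathbf E[g\,Lf]=\sum_u\mathbf E[r_u\,(D_ug)(D_uf)].\tag{4}$$
Therefore $L$ is self-adjoint in $L^2(\pi)$, which means that the chain is reversible. Since
$$0\le\mathbf E[r_u(D_uf)^2]\le\mathbf E[r_uf^2]\le\mathbf E[f^2],$$
the eigenvalues of $L$ lie in $[0,n]$. If $Lf=0$, then (4) forces $D_uf=0$ for every $u$, so $f$ is constant.

**Two rows.** Fix $f$ and write $f_u=D_uf$. For distinct rows $u,x$, (3) gives
$$\mathbf E[r_{\{u,x\}}f_uf_x]=\mathbf E[r_{\{u,x\}}(D_uD_xf)^2]\ge0.\tag{5}$$
Call $\{u,x\}$ a *couple* in $\sigma$ if these two rows, and no others, choose some penalized column. For a couple, $r_u=r_x=1$ and $r_{\{u,x\}}=\lambda$. For any other pair, deleting $u$ does not affect whether $x$ is crowded, so $r_{\{u,x\}}=r_ur_x$. Hence, at every $\sigma$,
$$(Lf)^2-\sum_{u\ne x}r_{\{u,x\}}f_uf_x\;=\;\sum_ur_u^2f_u^2+2(1-\lambda)\sum_{\text{couples }\{u,x\}}f_uf_x\;\ge\;\lambda\sum_ur_uf_u^2,\tag{6}$$
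where the sum on the left is over ordered pairs. To see the inequality, apply $2f_uf_x\ge-f_u^2-f_x^2$ to each couple. The couples are disjoint, so for a row $u$ in a couple, $f_u^2$ is left with coefficient $1-(1-\lambda)=\lambda r_u$. For any other row the coefficient is $r_u^2\ge\lambda r_u$.

Taking expectations in (6) and using (4) and (5), we get
$$\mathbf E[(Lf)^2]\ge\lambda\,\mathbf E[f\,Lf].$$
So every eigenvalue $\theta$ of $L$ satisfies $\theta^2\ge\lambda\theta$, and the non-zero eigenvalues lie in $[\lambda,n]$. Since $P=I-L/n$, the theorem follows. $\square$

## 4 Key Technical Lemma

For a fixed activity $\lambda$, we measure progress by the potential
$$\Phi(B)=\frac{Z_B(\lambda)}{\operatorname{per}(B)}=\frac1{\pi_{B,\lambda}(\mathcal P)}\ge1.$$
The next lemma shows that doubling a column lowers the potential whenever that column is empty with probability greater than $\sqrt\lambda$.

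**Lemma 5.** *Suppose that column $v$ is empty with probability $p>0$ under $\pi=\pi_{B,\lambda}$. Let $B'$ be obtained from $B$ by doubling column $v$. Then*
$$\frac{\Phi(B')}{\Phi(B)}\le1-\frac p2+\frac\lambda{2p}.$$

The idea is to lift the penalty from column $v$. Rows then leave $v$ slowly, while the bound on the spectral gap stays the same. This forces the variance of $d_v$ to be at most its mean.

*Proof.* Write $d=d_v$. For $s>0$, consider the modified model in which column $v$ of $B$ is multiplied by $\lambda s$ and the penalized set is $[n]\setminus\{v\}$. Call its distribution $\mu_s$. Relative to the original model, the weight of $\sigma$ is unchanged if $d=0$, and is multiplied by $(\lambda s)^d/\lambda^{d-1}=\lambda s^d$ if $d\ge1$. The modified partition function is therefore $Z_B(\lambda)\,Q(s)$, where
$$Q(s)=p+\lambda\sum_{k\ge1}\pi(d=k)\,s^k.$$

Apply part 1 of Corollary 3 to the modified model, with $f=d$. A step changes $d$ by at most one, and by reversibility an increase and a decrease are equally likely. A decrease requires choosing one of the $d$ rows in column $v$ and resampling it. None of these rows is crowded, so
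$$\frac\lambda n\,\mathbf{Var}_{\mu_s}(d)\le\Pr[d\text{ decreases}]\le\frac\lambda n\,\mathbf E_{\mu_s}[d].$$
Since $\mathbf E_{\mu_s}[d]=sQ'(s)/Q(s)$ and $\mathbf E_{\mu_s}[d(d-1)]=s^2Q''(s)/Q(s)$, we obtain
$$s^2(\ln Q)''(s)=\mathbf{Var}_{\mu_s}(d)-\mathbf E_{\mu_s}[d]\le0.$$
Thus $\ln Q$ is concave on $(0,\infty)$, and by continuity on $[0,\infty)$. In particular, $Q(0)Q(2)\le Q(1)^2$. With $G=\sum_{k\ge1}\pi(d=k)2^k$, this reads
$$p\,(p+\lambda G)\le\big(p+\lambda(1-p)\big)^2,$$
which implies $G\le2(1-p)+\lambda/p$.

Doubling column $v$ multiplies $Z_B(\lambda)$ by $\mathbf E_\pi[2^d]=p+G$, and it multiplies the permanent by $2$. Hence
$$\frac{\Phi(B')}{\Phi(B)}=\frac{p+G}2\le1-\frac p2+\frac\lambda{2p}.\qquad\square$$

## 5 Bounding the Number of Rounds: Proof of Lemma 4

Take $\lambda=\lambda_*$, and consider one round that starts with a matrix $B$ and ends with $B^+$. Let $p_v$ be the probability that column $v$ is empty, and let $q_v\le p_v$ be the probability that it is doubled. Some column is doubled exactly when the sample is not a permutation, so
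$$q(B):=\sum_vq_v=1-\pi_{B,\lambda_*}(\mathcal P).$$
We apply Lemma 5 with $\ln(1+z)\le z$, then $q_v\le p_v$, and then the Cauchy–Schwarz inequality:
$$\mathbf E\left[\ln\frac{\Phi(B^+)}{\Phi(B)}\right]\le\frac12\sum_{v:\,q_v>0}q_v\Big(\frac{\lambda_*}{p_v}-p_v\Big)\le\frac12\Big(n\lambda_*-\sum_vq_v^2\Big)\le\frac12\Big(n\lambda_*-\frac{q(B)^2}n\Big).\tag{7}$$

Imagine running $T$ rounds, producing $B_0=A,B_1,\dots,B_T$. The algorithm outputs $B_J$, where $J$ is independent of this sequence. By (2), $\Phi(B_0)\le Z_A(1)\le n^n$, while $\Phi(B_T)\ge1$. Summing (7) over the rounds gives
$$-n\ln n\le\frac12\Big(Tn\lambda_*-\frac1n\sum_{j=0}^{T-1}\mathbf E[q(B_j)^2]\Big).$$
Rearranging,
$$\mathbf E[q(B_J)^2]\le n^2\lambda_*+\frac{2n^2\ln n}T\le\frac1{50}.$$
By Markov's inequality, $\Pr[q(B_J)>1/2]\le4/50=0.08$. $\square$

## 6 Reduction from Counting to Sampling

We now prove Theorem 1 under assumption (2), using the standard product estimator. If $\epsilon\le1/n!$, we evaluate the permanent exactly in time $O(n\cdot n!)=O(n/\epsilon)$. So we may assume that $\ln(1/\epsilon)\le n\ln n$.

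**The estimator.** Run the rescaling algorithm to obtain $B$ and $m$. Let $\ell=\lceil2n\ln(1/\lambda_*)\rceil$, and use the uniform schedule
$$\lambda_i=\max\Big\{\Big(1-\frac1{2n}\Big)^i,\ \lambda_*\Big\}\quad(0\le i\le\ell),\qquad\lambda_{\ell+1}=0.$$
Note that $\lambda_\ell=\lambda_*$. For $0\le i\le\ell$ and $\sigma\sim\pi_{B,\lambda_i}$, the variable $Y_i=(\lambda_{i+1}/\lambda_i)^{c(\sigma)}$ lies in $[0,1]$ and has mean
$$\alpha_i=Z_B(\lambda_{i+1})/Z_B(\lambda_i).$$
Let $\overline Y_i$ be the average of $N=\lceil20(\ell+1)/\epsilon^2\rceil$ copies of $Y_i$, with all samples independent given $B$. We output
$$W=2^{-m}Z_B(1)\prod_{i=0}^{\ell}\overline Y_i.$$

**Accuracy.** Condition on $B$ and $m$, and suppose that the conclusion of Lemma 4 holds. By (1), $\mathbf E[W]=2^{-m}\operatorname{per}(B)=\operatorname{per}(A)$.

Every $\alpha_i$ is at least $1/2$. For $i<\ell$ this is because $Y_i\ge(1-\frac1{2n})^n\ge1/2$, and for $i=\ell$ it is because $\alpha_\ell=\pi_{B,\lambda_*}(\mathcal P)$. Hence $\mathbf{Var}(Y_i)\le\alpha_i(1-\alpha_i)\le\alpha_i^2$, and by independence
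$$\frac{\mathbf{Var}(W)}{\mathbf E[W]^2}\le\Big(1+\frac1N\Big)^{\ell+1}-1\le e^{\epsilon^2/20}-1\le\frac{\epsilon^2}{10}.$$
By Chebyshev's inequality, the relative error exceeds $\epsilon$ with probability at most $0.1$.

**Sampling error.** Rescaling and estimation together use at most
$$K=T+(\ell+1)N=O(n^2\log^2(n)\,\epsilon^{-2})$$
samples, all at activities at least $\lambda_*$. We generate each one by a fresh run of the chain from $\nu$, of length
$$t=\Big\lceil\frac n{\lambda_*}\Big(n\ln\frac1{\lambda_*}+\ln(20K)\Big)\Big\rceil=O(n^4\log n).$$
By part 2 of Corollary 3, each sample, given the past, is within variation distance $1/(20K)$ of its target. The whole execution can therefore be coupled with one that uses exact samples, so that the two differ with probability at most $0.05$. The total failure probability is at most $0.08+0.1+0.05<1/4$.

**Running time.** Before each run we tabulate the cumulative probabilities of every $\nu_u$, in time $O(n^2)$. During the run we maintain the counts $d_v$, and a step takes time $O(\log n)$ by binary search. The total time is
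$$O(Kt\log n)=O(n^6\log^4(n)\,\epsilon^{-2}).$$

## 7 Non-negative Matrices

It remains to detect a zero permanent and otherwise to arrange (2). We use the Hungarian method [7] in the following form (see [12, Chapter 17]).

> Given a bipartite graph with $n$ vertices on each side and real edge weights $w_{uv}$, one can, with $O(n^4)$ additions, subtractions and comparisons, either determine that there is no perfect matching, or find a perfect matching $M$ and numbers $x_u,y_v$ such that $w_{uv}\le x_u+y_v$ on every edge, with equality on $M$.

Apply this to the graph of positive entries of $A$, with $w_{uv}=\ln a_{uv}$. No logarithms need to be computed: we store each number by its exponential, so that additions and subtractions become multiplications and divisions.

If there is no perfect matching, we output $0$. Otherwise let $a'_{uv}=a_{uv}e^{-x_u}e^{-y_v}$. These entries lie in $[0,1]$ and equal $1$ on $M$, so $A'$ satisfies (2). Moreover,
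$$\operatorname{per}(A)=\operatorname{per}(A')\prod_ue^{x_u}\prod_ve^{y_v}.$$
Applying Section 6 to $A'$ completes the proof of Theorem 1. $\square$

## 8 Discussion

The running time is the product of $\widetilde O(n^2\epsilon^{-2})$ samples and $\widetilde O(n^4)$ steps per sample. It remains well above the $\widetilde O(n^3\epsilon^{-2})$ bound of [3]. We have given up speed for simplicity in two visible places. Every run restarts from $\nu$, which costs a factor $n\log n$ over the relaxation time. Also, when collisions are rare, nearly every step of the chain is idle. It would be interesting to know whether the doubling rule can be applied along a single trajectory, with idle steps skipped, while keeping the analysis this short.
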